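# SHARP ITERATION BOUNDS FOR VARIABLE METRIC ε-STEEPEST DESCENT ON CONVEX MINIMAX PROBLEMS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Han's minimax method differs from Dem'yanov's ε-steepest descent method in two ways: it varies the metric, and it weighs gradients by function values instead of selecting them by a tolerance. We determine how much the first device can achieve without the second. Consider smooth convex functions, with gradients bounded on the initial level set, whose maximum grows quadratically there. Fix the constants in these assumptions, but not the numbers of functions and variables. With exact line searches and the best tolerances, the worst-case number of iterations for accuracy $\delta$ has exact order $\delta^{-1/3}$ in the Euclidean metric. It has exact order $\delta^{-1/4}$ for the best metrics with condition numbers at most any fixed $K>1$. Han's method needs only order $\log(1/\delta)$. The lower bounds allow the tolerances and metrics to be chosen with full knowledge of the problem, and they also hold under Han's stepsize test.

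## 1. Introduction

The subject of this paper is the minimization of

$$\gamma(x)=\max_i f_i(x),\qquad x\in R^n, \tag{1.1}$$

where the $f_i$ are finitely many smooth convex functions. The ε-steepest descent method of Dem'yanov [3] builds its direction from the gradients of those functions whose values are within ε of the maximum. Han [5, Section 2] remarks, without giving an estimate, that this method is slow and that ε is hard to choose. His own method puts the function values into the subproblem and uses uniformly bounded, uniformly positive definite matrices.

We ask whether Han's method could do without the function values if its tolerances and matrices were chosen perfectly. It could not, and the loss can be measured. Let $G$ bound the gradients, let $\mu$ be the constant of quadratic growth, and let $K$ bound the condition numbers of the matrices. For an accuracy $\delta>0$ put

$$Q=\frac{G^2}{\mu\delta},\qquad \tau=\frac{K-1}{2\sqrt K},\qquad \Psi=\min\{Q^{1/3},\,(Q/\tau^2)^{1/4}\}, \tag{1.2}$$

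with $\Psi=Q^{1/3}$ when $K=1$. In Section 3 we construct problems on which every choice of tolerances and matrices needs order $\Psi$ iterations. In Section 4 we show that order $\Psi+\log Q$ iterations suffice when the Lipschitz constant of the gradients is within a fixed factor of $\mu$. These are worst-case statements: the number of functions in the examples grows as $\delta$ decreases.

Norms are Euclidean, $f_i'$ is the gradient of $f_i$, and $c_+=\max\{c,0\}$. The slope of $f_i$ along $p$ is $f_i'(x)^Tp$. We write $e_l$ for a coordinate vector and $\mathbf 1$ for the vector of ones.

## 2. The Methods

Given a point $x$ and a symmetric positive definite matrix $B$, Han's direction solves

$$\min_p\ \tfrac12p^TBp+\max_i\{f_i(x)+f_i'(x)^Tp\}. \tag{2.1}$$

For $\varepsilon\ge0$ let $I(x;\varepsilon)=\{i:\gamma(x)-f_i(x)\le\varepsilon\}$, and call the corresponding functions *selected*. The methods studied here solve instead

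$$\min_p\ \tfrac12p^TBp+\max_{i\in I(x;\varepsilon)}f_i'(x)^Tp. \tag{2.2}$$

Write $\sigma=p^TBp$. A vector $p$ solves (2.2) exactly when there are multipliers $v_i\ge0$, with sum one and zero outside $I(x;\varepsilon)$, such that

$$\begin{aligned}&Bp=-\textstyle\sum_i v_if_i'(x),\\ &f_i'(x)^Tp\le-\sigma\ \text{ for } i\in I(x;\varepsilon),\ \text{ with equality if } v_i>0.\end{aligned} \tag{2.3}$$

A *$K$-sequence* is a sequence $x^{k+1}=x^k+\alpha_kp^k$, $\alpha_k\ge0$, in which $p^k$ solves (2.2) at $x^k$ for some $\varepsilon_k\ge0$ and some $B_k$ with condition number at most $K$. Nothing is assumed about how $\varepsilon_k$ and $B_k$ are found. The case $K=1$ is ε-steepest descent, and matrices satisfying Han's condition $\eta I\preceq B_k\preceq\rho I$ are allowed with $K=\rho/\eta$.

The sequence is *exact* if every $\alpha_k$ is the smallest minimizer of $\gamma(x^k+\alpha p^k)$ over $\alpha\ge0$. We also consider sequences in which every step passes Han's test

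$$\gamma(x^{k+1})\le\gamma(x^k)-\omega\alpha_k\sigma_k \tag{2.4}$$

for a fixed $\omega\in(0,1]$.

For $G>0$ and $0<\mu\le M$, the class $P(G,M,\mu)$ consists of the problems (1.1), with a starting point $x^0$, that satisfy the following conditions.

(a) Each $f_i$ is convex and has an $M$-Lipschitz gradient.

(b) $\|f_i'(x)\|\le G$ on $\Omega=\{x:\gamma(x)\le\gamma(x^0)\}$.

(c) The solution set $S$ is nonempty, and $\gamma(x)-\gamma^*\ge\frac\mu2\operatorname{dist}(x,S)^2$ on $\Omega$, where $\gamma^*=\min\gamma$.

(d) $\gamma$ attains its minimum on every half-line.

Condition (d) serves only to define exact line searches. Given the others, it holds if $\Omega$ is bounded or the $f_i$ are affine. We put $\kappa=M/\mu$.

The freedom offered by the matrices is described by a classical form of the Kantorovich inequality.

**Lemma 2.1:** Let $p$ and $u$ be nonzero vectors at angle $\theta$. There is a symmetric positive definite $B$ with condition number at most $K$ and $Bp=u$ if and only if $\theta<\pi/2$ and $\tan\theta\le\tau$.

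Proof: For $\theta<\pi/2$ the condition reads $\sin\theta\le(K-1)/(K+1)$. If the eigenvalues of $B$ lie in $[\eta,K\eta]$, then $\|Bp-\frac{K+1}2\eta p\|\le\frac{K-1}2\eta\|p\|$, which gives necessity. Conversely, choose $c>0$ so that $u$ is the projection of $cp$ on the line spanned by $u$. Then $\|u-cp\|=c\|p\|\sin\theta$, so $u-cp=c\sin\theta\,Rp$ for some symmetric orthogonal $R$. Take $B=c(I+\sin\theta\,R)$. ■

For comparison we recall why Han's method with $B_k=MI$ converges linearly on $P(G,M,\mu)$. Results of this kind are well known [4, 7]. By (a) and [5, Lemma 3.2], the unit step passes (2.4) for $\omega\le\frac12$. Also by (a),

$$\gamma(x+p)\le\min_y\{\gamma(y)+\tfrac M2\|y-x\|^2\}.$$

Take $y$ a fraction $1/(2\kappa)$ of the way from $x$ to the nearest solution. By (c),

$$\gamma(x+p)-\gamma^*\le\Big(1-\frac1{4\kappa}\Big)(\gamma(x)-\gamma^*). \tag{2.5}$$

Moreover, $\gamma(x^0)-\gamma^*\le G\operatorname{dist}(x^0,S)$ and (c) give

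$$\gamma(x^0)-\gamma^*\le2G^2/\mu. \tag{2.6}$$

Thus $O(\kappa\log Q)$ iterations suffice for $Q\ge2$.

Two lines of earlier work are close to ours. Pironneau and Polak [6] distinguished linear from sublinear convergence for particular methods of feasible directions, where the rule for forming the subproblem is prescribed. Carmon et al. [1, 2] obtained the exponent $2/3$, with nearly matching lower bounds, for accelerated methods that minimize over small balls. For balls of radius $\delta/G$ and a distance $\sqrt{\delta/\mu}$ this corresponds to $Q^{1/3}$. Their lower bounds hide information from the method, so they do not apply to tolerances and matrices chosen with knowledge of the problem. Their upper bounds use extrapolation and ball minimization, neither of which is available to a $K$-sequence.

We borrow two ideas. The chain of differences in Theorem 3.5 is a standard device, used for maxima in [2]. The shortening of a convex combination of gradients by a blocking gradient, in Lemma 4.3(a), goes back to Wolfe [8].

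## 3. Lower Bounds

Our main example is a system of linear inequalities, with $\gamma$ the largest violation. Its iterates are forced to follow a narrow valley with $N$ bends.

Let $N\ge16$ be a power of 4. Let $b$ be the smallest number $2^j$, $j$ an integer, with $b\ge\max\{N^{-1/2},16\tau\}$. Put

$$r=\max\{1,b^{-2}\},\qquad \beta=\frac1{8bN},\qquad W=\frac N\beta,\qquad s=\frac{\beta N}r=\frac1{8br}.$$

Then $r$ divides $N$ and $b\sqrt r\ge1$. Divide $\{1,\dots,N\}$ into $r$ consecutive blocks $J_1,\dots,J_r$ of equal size. For $0\le i\le N/r$, let $\ell_{li}(t)$ be the sum of $\beta(t-j)$ over the $i$ smallest elements $j$ of $J_l$. Then

$$\varphi_l(t):=\max_i\ell_{li}(t)=\beta\sum_{j\in J_l}(t-j)_+ ,$$

and the slopes of $\varphi_l$ lie in $[0,s]$. For $x=(t,z)\in R\times R^r$, let $\gamma$ be the maximum of the zero function and the functions

$$f_0=N-t+b\sum_lz_l,\qquad f_{li}=N+W(\ell_{li}(t)-z_l). \tag{3.1}$$

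The gradient of $f_0$ is $a=(-1,b\mathbf 1)$. That of $f_{li}$ is $-Wn_{li}$, where $n_{li}=(-\beta i,e_l)$. We start at $x^0=0$, where $\gamma=f_0=N$. On $\Omega$ we have

$$z_l\ge\varphi_l(t)\ge0,\qquad t\ge0,\qquad \gamma\ge N-t. \tag{3.2}$$

Let $p=(p_t,p_1,\dots,p_r)\ne0$ solve (2.2). By (2.3) the zero function is not selected, so *every selected function has a positive value*. With $\lambda_{li}=Wv_{li}$,

$$u:=Bp=-v_0a+\sum_{l,i}\lambda_{li}n_{li}.$$

Put $\Lambda_l=\sum_i\lambda_{li}$, so that $u_l=\Lambda_l-v_0b$. We say that $l$ is *held* if $\Lambda_l>0$. The first lemma lists the properties of $p$ that no admissible matrix can change.

**Lemma 3.1:** Let $B$ have condition number at most $K$, and let $p\neq0$ solve (2.2) for problem (3.1).

(a) If $v_0>0$ and $l$ is not held, then $n_{li}^Tp<0$ for all $i$.

(b) If $v_0>0$ and some $l$ is held, then $\sigma<Np_t$.

(c) If $v_0=0$, then $a^Tp>0$, and $n_{li}^Tp\le\sigma/W$ whenever $l$ is not held.

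Proof: Let $\theta$ be the angle between $u$ and $p$. By Lemma 2.1, $\tan\theta\le\tau\le b/16$.

Suppose first that $r=1$. Since $0\le\beta i\le1/(8b)$, every nonzero nonnegative combination of the $n_{1i}$ makes with $a$ an angle of at most $\arctan(1/b)<\pi/2-\theta$. In case (a) we have $u=-a$, and hence $n_{1i}^Tp<0$. In case (c) the vector $u$ is such a combination, so $a^Tp>0$, and the only index is held. In case (b), (2.3) gives $\sigma=p_t-bp_1$ and $p_1=\beta ip_t+\sigma/W$ for some $i$. Thus $\sigma(1+b/W)=(1-b\beta i)p_t$, and $0<\sigma<p_t$.

Now let $r>1$. Then $b\sqrt r=1$, $\|a\|=\sqrt2$, $s=b/8$ and $\tau\le1/32$. The unit vectors $\hat u,\hat p$ along $u,p$ satisfy $\|\hat u-\hat p\|\le\tau$, and $\sigma=u^Tp\ge0.99\|u\|\|p\|$.

If $v_0>0$, then $\sigma=-a^Tp\le\sqrt2\|p\|$. So $\|u\|\le1.5$, $\|\Lambda\|\le2.5$ and $\sum_l\Lambda_l\le2.5\sqrt r$. Since $\sqrt r/W\le1/(8N)$, we get

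$$v_0=1-\frac1W\sum_l\Lambda_l\ge0.9,\qquad u_t\ge v_0-s\sum_l\Lambda_l\ge\frac12 .$$

Hence $\hat p_t\ge\frac13-\tau>\frac14$ and $\sigma<6p_t$, which proves (b). If $l$ is not held, then $\hat u_l\le-0.6b$, so $p_l<0$. Then $n_{li}^Tp=p_l-\beta ip_t<0$, which proves (a).

If $v_0=0$, then $\sum_l\Lambda_l=W$. Consequently $a^Tu\ge bW$ and $bW\le\|\Lambda\|\le\|u\|\le2W$. It follows that $a^T\hat p\ge b/2-\sqrt2\,\tau>0$ and $\sigma\ge bW\|p\|/2$. If $l$ is not held, then $u_l=0$, so

$$n_{li}^Tp\le(\tau+s)\|p\|\le\tfrac3{16}b\|p\|\le\sigma/W.\qquad ■$$

The two stepsize rules can now be treated together.

**Lemma 3.2:** Every exact $K$-sequence for problem (3.1) satisfies (2.4) with $\omega=1$.

Proof: We show at the same time that $\gamma=f_0$ at every iterate. Assume this at $x$, and let $p\ne0$. Then $f_0$ is selected, so $a^Tp<0$, and $v_0>0$ by Lemma 3.1(c). Thus $f_0$ has slope $-\sigma$.

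If $l$ is not held, all the $f_{li}$ have positive slopes, by Lemma 3.1(a). If $\lambda_{li_0}>0$, then $f_{li}$ has slope $-\sigma+N(i-i_0)p_t$, which by Lemma 3.1(b) is either positive or at most $-\sigma$. So no function has a slope in $(-\sigma,0)$.

Along the ray, $\gamma$ therefore equals $f_0$ until a function with nonnegative slope meets $f_0$, and it is nondecreasing from there on. That meeting point is the next iterate. ■

We next show that a step passes only a bounded number of bends.

**Lemma 3.3:** If a $K$-sequence for problem (3.1) satisfies (2.4), then $\gamma(x^k)>N/2$ for all $k<\omega N/10$.

Proof: We may assume $N>10/\omega$. Put $A=2/\omega$ and $T_k=\sum_{j<k}\alpha_j\sigma_j$. By (2.4), the iterates lie in $\Omega$ and $T_k\le N/\omega$. We first claim that at $x^k$

$$0\le z_l-\varphi_l(t)\le(N+T_k)/W\le A\beta\qquad\text{for all } l. \tag{3.3}$$

This is true at $x^0$. Suppose that $\lambda_{li}>0$ in step $k$. Then $f_{li}(x^k)>0$ and $f_{li}(x^{k+1})>-\alpha_k\sigma_k$, so

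$$z_l-\ell_{li}(t)\le(N+\alpha_k\sigma_k)/W\le A\beta\quad\text{at both } x^k \text{ and } x^{k+1}. \tag{3.4}$$

If instead $l$ is not held, Lemma 3.1(a) and (c) show that each $z_l-\ell_{li}(t)$ increases by at most $\alpha_k\sigma_k/W$. The same is then true of their minimum $z_l-\varphi_l(t)$. This proves (3.3) by induction.

Consider a step from $(t,z)$ to $(t',z')$ with $t\le N/2$, and suppose that $t'-t>2A+1$. Let $j$ be the integer in $(t+A,t+A+1]$. Then $1\le j\le N$, and both $j-t$ and $t'-j$ exceed $A$. Let $J_l$ be the block containing $j$.

For each $i$, the function $\varphi_l-\ell_{li}$ is a sum of nonnegative terms, one of which is $\beta(j-\cdot)_+$ or $\beta(\cdot-j)_+$. It therefore exceeds $A\beta$ at $t$ or at $t'$. By (3.2) and (3.4), $l$ is not held. On the other hand, (3.3) gives

$$z_l'-z_l\ge\varphi_l(t')-\varphi_l(t)-A\beta\ge\beta(t'-j)-A\beta>0 .$$

Lemma 3.1(a), with $i=0$, now forces $v_0=0$, and so $a^Tp>0$ by Lemma 3.1(c). But by (3.3) every coordinate of $z$ increases by at most $s(t'-t)+A\beta\le2s(t'-t)$. Hence the change in $f_0$ is at most

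$$(-1+2brs)(t'-t)=-\tfrac34(t'-t)<0,$$

a contradiction.

Thus $t$ increases by at most $2A+1\le5/\omega$ in each step that starts with $t\le N/2$. The lemma follows from (3.2). ■

It remains to compute the constants of the example.

**Theorem 3.4:** Let $K\ge1$, $G>0$, $0<\mu\le M$ and $\delta>0$ be such that $\Psi\ge640$. There is a problem in $P(G,M,\mu)$, with at most $\Psi$ functions, all affine, on which every $K$-sequence satisfying (2.4) has

$$\gamma(x^k)-\gamma^*>\delta\qquad\text{for all } k\le\omega\Psi/1600 .$$

The same holds for every exact $K$-sequence, with $\omega=1$. If $K>1$, the problem has at most $1+\max\{1,(16\tau)^{-2}\}$ variables. In particular, two variables suffice for $K\ge2$.

Proof: Let $N$ be the largest power of 4 not exceeding $\Psi/40$, so that $N\ge16$ and $N>\Psi/160$. Problem (3.1) has $N+r+2\le\Psi$ functions and $r+1$ variables.

Along $w=(2N,(2Ns+\beta)\mathbf 1)$, each $f_{li}$ has slope at most $-W\beta=-N$. The slope of $f_0$ is at most $-2N+3Nbrs\le-N$. Also $\|w\|\le2N+3Ns\sqrt r\le3N$. Hence $\gamma$ vanishes at $x+\gamma(x)w/N$, which shows that $\gamma^*=0$ and $\operatorname{dist}(x,S)\le3\gamma(x)$. On $\Omega$ we obtain

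$$\gamma(x)\ge\gamma(x)^2/N\ge\operatorname{dist}(x,S)^2/(9N).$$

So the problem has growth constant $\mu_0=2/(9N)$, and its gradients are bounded by $G_0=2W$. For $\delta_0=N/2$, since $b\le2\max\{N^{-1/2},16\tau\}$,

$$\frac{G_0^2}{\mu_0\delta_0}=2304\,b^2N^4\le\max\{(21N)^3,\ \tau^2(40N)^4\}\le Q .$$

Rescale the variables by one factor and the functions by another, so that $G_0$ becomes $G$ and $\delta_0$ becomes $\delta$. The ratio above is unchanged, so the new growth constant is at least $\mu$. Such a rescaling preserves $K$-sequences and both stepsize rules. Lemmas 3.2 and 3.3 complete the proof. ■

In this example the zero function is what makes a large tolerance useless. For the classical method the same order occurs on a strongly convex problem with a nondegenerate solution.

**Theorem 3.5:** Let $N\ge1$, $n=2N+1$, $\mu=n^{-2}$ and $G=2$. There is a problem in $P(G,\mu,\mu)$, consisting of $n+1$ quadratics with Hessian $\mu I$, on which every exact 1-sequence satisfies

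$$\gamma(x^N)-\gamma^*\ge\frac{G^2}{64\mu(N+1)^3}.$$

At the solution the gradients are affinely independent and all multipliers are positive. Han's method with $B_0=\mu I$ solves the problem in one iteration.

Proof: Let $x^0=0$ and $f_i=u_i+\frac\mu2\|x\|^2$, where

$$u_0=1-x_1,\qquad u_i=x_i-x_{i+1}\quad(0<i<n),\qquad u_n=x_n .$$

The gradients are affinely independent. Since $\sum u_i=1$, we have $\frac\mu2\|x\|^2\le1$ on $\Omega$, so the gradients there have norm at most $\sqrt2+\sqrt{2\mu}\le2$. With $B=\mu I$ the objective of (2.1) is $\gamma(x+p)$, which proves the last assertion.

For $0\le k\le n$ define $y^k$ by $y^k_j=(1-j/(k+1))_+$. At $y^k$ we have $u_0=\dots=u_k=1/(k+1)$, and the other $u_i$ vanish. Also

$$\mu\sum_jj\,y_j^k=\mu k(k+2)/6\le\tfrac12 . \tag{3.5}$$

We may take $B=I$. The first equation of (2.3) at $y^k$ then becomes

$$v_i=v_n+\sum_{j>i}(p_j+\mu y^k_j).$$

A tolerance selects either all the functions or exactly $f_0,\dots,f_k$. If all are selected, (3.5) shows that (2.3) holds with $p=0$ and some $v_n>0$. In particular $y^n$ is the solution, and its multipliers are positive.

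Otherwise $k<n$. Take $v_n=0$, $p_j=cj$ for $j\le k+1$, and $p_j=0$ for $j>k+1$. By (3.5) the multipliers sum to one for some $c>0$. The functions $u_0,\dots,u_k$ all have slope $-c$, so (2.3) holds. The ray reaches $y^{k+1}$, where $u_{k+1}$ meets these functions. Up to that point $\gamma$ has slope at most $-c/2$, by (3.5), and beyond it the slope is positive.

Each iteration thus stays at $y^k$ or moves to $y^{k+1}$. The bound on the slope gives

$$\gamma(x^N)-\gamma^*\ge\gamma(y^N)-\gamma(y^n)\ge\frac12\Big(\frac1{N+1}-\frac1{n+1}\Big)=\frac1{4(N+1)} .$$

Finally, $G^2/\mu\le16(N+1)^2$. ■

## 4. Convergence

We now construct exact $K$-sequences that match Theorem 3.4. The construction uses the constants $G,M,\mu$, but neither $S$ nor $\gamma^*$. Its main feature is that the tolerance *increases* slightly from one iteration to the next, so that a function with a positive multiplier remains selected.

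We keep a number $c>0$ and a reference value $\bar\gamma$, initially $c=G^2/\mu$ and $\bar\gamma=\gamma(x^0)$. Put

$$d=\sqrt{\mu c},\qquad E=\frac c{4\kappa}=\frac{d^2}{4M}.$$

At the current point $x$, with $a_i=f_i'(x)$, proceed as follows.

*Step 1.* If $\bar\gamma-\gamma(x)>E$, reset $\bar\gamma=\gamma(x)$. Put $\varepsilon=c+\bar\gamma-\gamma(x)$ and $I=I(x;\varepsilon)$. For $j\notin I$ put $s_j=\gamma(x)-f_j(x)-c/2$. Note that $c\le\varepsilon\le5c/4$ and $s_j>c/2$.

*Step 2.* For $\xi\ge0$ let $-p(\xi)$ be the point of least norm in

$$\operatorname{conv}\{a_i:i\in I\}+\xi\operatorname{conv}\big(\{0\}\cup\{a_j/s_j:j\notin I\}\big). \tag{4.1}$$

Since $\|p(\xi)\|$ is continuous, there is a $\xi\in[0,c]$ with

$$\xi=\min\{c,\ \tau c\|p(\xi)\|/(2G)\}. \tag{4.2}$$

Put $p=p(\xi)$.

*Step 3.* If $\|p\|<d$, halve $c$, reset $\bar\gamma=\gamma(x)$ and return to Step 1. Otherwise make an exact line search along $p$. This completes one iteration.

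For $K=1$ we have $\xi=0$, so $p$ is the ε-steepest descent direction and only the selected gradients are needed. For $K>1$ the other gradients serve to choose the metric.

To see that $p$ is admissible, write $-p=g+w$ according to (4.1), with

$$g=\sum_{i\in I}v_ia_i,\qquad w=\sum_{j\notin I}\nu_ja_j,\qquad \nu_j\ge0,\qquad \sum_j\nu_js_j\le\xi .$$

The point of least norm maximizes the inner product with $p$ over (4.1). Hence $g$ and $w$ maximize it over the two summands. Define

$$\sigma=-\max_{i\in I}a_i^Tp,\qquad h=\max\big(\{0\}\cup\{a_j^Tp/s_j:j\notin I\}\big).$$

Then

$$a_i^Tp=-\sigma\ \text{ if } v_i>0,\qquad a_j^Tp=hs_j\ \text{ if }\nu_j>0,\qquad \sigma=\|p\|^2+\xi h . \tag{4.3}$$

We have $w^Tp=\xi h\ge0$ and $\|w\|\le2\xi G/c\le\tau\|p\|$. So the angle between $p$ and $-g=p+w$ is acute and has tangent at most $\tau$. Lemma 2.1 supplies a matrix $B$ with $Bp=-g$, and (2.3) holds. The construction therefore generates an exact $K$-sequence.

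The number $c$ controls the error.

**Lemma 4.1:** For a problem in $P(G,M,\mu)$, the inequality $\gamma(x)-\gamma^*\le17c$ holds throughout. In particular, Step 3 halves $c$ only finitely often at a point that is not a solution.

Proof: The inequality holds initially by (2.6), and line searches preserve it. Suppose that $\|p\|<d$, and put $\Delta=\gamma(x)-\gamma^*$ and $\nu=\sum\nu_j$.

The convex function $F=\sum v_if_i+\sum\nu_jf_j$ has gradient $-p$ at $x$, and $F\le(1+\nu)\gamma^*$ on $S$. Since $\gamma(x)-f_j(x)\le2s_j$, we have $F(x)\ge(1+\nu)\gamma(x)-\varepsilon-2\xi$. Therefore

$$\Delta\le\varepsilon+2\xi+\|p\|\operatorname{dist}(x,S)\le\tfrac{13}4c+\sqrt{2c\Delta}\le\tfrac{17}4c+\tfrac12\Delta .$$

So $\Delta\le17c/2$, as required after halving. ■

A *run* is a maximal string of consecutive iterations between which $\bar\gamma$ is not reset. In the next two lemmas we consider an iteration $x^+=x+\alpha p$ that is not the last of its run. Its decrease $D=\gamma(x)-\gamma(x^+)$ satisfies $0<D\le E\le c/4$. The next tolerance is $\varepsilon+D$, and we write $I^+$ for the next selected set.

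**Lemma 4.2:** For such an iteration,

$$\alpha\le2D/\sigma,\qquad M\alpha\le D/(2E)\le\tfrac12 .$$

Some $j\notin I$ has $f_j(x^+)=\gamma(x^+)$, and every $i$ with $v_i>0$ belongs to $I^+$.

Proof: Since $\sigma\ge\|p\|^2\ge d^2$, we have $2MD/\sigma\le D/(2E)\le\frac12$. For $i\in I$ and $0<\alpha'<1/M$, the Lipschitz condition gives

$$f_i(x+\alpha'p)\le\gamma(x)-\alpha'\sigma/2,\qquad f_i'(x+\alpha'p)^Tp<0. \tag{4.4}$$

Suppose that $\alpha>2D/\sigma$, and take $\alpha'$ strictly between $2D/\sigma$ and $\min\{\alpha,1/M\}$. At $x+\alpha'p$ the selected functions are below $\gamma(x^+)$, by (4.4). So are the others, by convexity, because $f_j(x)<\gamma(x)-c<\gamma(x^+)$ and $f_j(x^+)\le\gamma(x^+)$. This contradicts the choice of $\alpha$.

Some function that attains the maximum at $x^+$ has a nonnegative slope there. By (4.4) its index is not in $I$. Finally, if $v_i>0$, convexity gives

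$$f_i(x^+)\ge f_i(x)-\alpha\sigma\ge\gamma(x)-\varepsilon-2D=\gamma(x^+)-(\varepsilon+D).\qquad ■$$

Let $q$ be the distance from the origin to $\operatorname{conv}\{a_i:i\in I\}$, and let $q^+$ be the corresponding distance at the next iteration. By (4.1) and Step 3, both are at least $d$. A step that gains little in $\gamma$ must reduce $q$, and the metric improves this reduction from second order to first order.

**Lemma 4.3:** For the same iteration,

$$\text{(a)}\quad\frac{d^2}{(q^+)^2}-\frac{d^2}{q^2}\ge\Big(\frac{cd}{4GD}\Big)^2-\frac DE\qquad\text{if } K=1,$$

$$\text{(b)}\quad\frac d{q^+}-\frac dq\ge\frac{\tau cd}{4GD}-\frac DE\qquad\text{if } K>1.$$

Proof: Let $j$ be the index given by Lemma 4.2.

(a) Here $p=-g$, $\|p\|=q$ and $\sigma=q^2$. Put $a^+=f_j'(x^+)$. By convexity,

$$(a^+)^Tp\ge\frac{f_j(x^+)-f_j(x)}\alpha\ge\frac c{2\alpha}\ge\frac{cq^2}{4D}.$$

So the cosine of the angle between $a^+$ and $p$ is at least $\chi=cq/(4GD)$. Hence $\chi\le1$, and $\|g+\lambda a^+\|\le q\sqrt{1-\chi^2}$ for some $\lambda\ge0$.

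By Lemma 4.2, the vector $\big(\sum v_if_i'(x^+)+\lambda a^+\big)/(1+\lambda)$ is a convex combination of gradients selected at $x^+$. Thus

$$q^+\le q(1-\chi^2/2+M\alpha).$$

Since $(1+y)^{-2}\ge1-2y$ for $y>-1$, we get $(q^+)^{-2}-q^{-2}\ge(\chi^2-2M\alpha)/q^2$. Multiply by $d^2$ and use $d\le q$ and $2M\alpha\le D/E$.

(b) We have $M\alpha^2\|p\|^2/2\le\alpha\sigma/2\le D$ and $a_j^Tp\le hs_j$. Hence

$$\gamma(x)-D=f_j(x^+)\le\big(\gamma(x)-s_j-c/2\big)+\alpha hs_j+D .$$

As $D\le c/4$, this yields $\alpha h\ge1$, and so $h/\sigma\ge1/(2D)$. By (4.3), $\xi\le\sigma/h\le2D<c$. Therefore (4.2) gives $\xi=\tau c\|p\|/(2G)$.

For every index $l$ with $\nu_l>0$, convexity and (4.3) give

$$f_l(x^+)\ge f_l(x)+\alpha hs_l\ge\gamma(x)-c/2 ,$$

so $l\in I^+$. Together with Lemma 4.2, this shows that the weights $(v,\nu)$ are carried by $I^+$. Dividing them by their sum, which is at least one, we obtain $q^+\le(1+M\alpha)\|p\|$. On the other hand $q\ge\sigma/\|p\|$, because $a_i^Tp\le-\sigma$ for all $i\in I$. Consequently

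$$\frac d{q^+}-\frac dq\ge\frac d{\|p\|}\Big(1-M\alpha-\frac{\|p\|^2}\sigma\Big)=\frac d{\|p\|}\Big(\frac{\xi h}\sigma-M\alpha\Big)\ge\frac{\tau cd}{4GD}-\frac DE .\qquad ■$$

We can now count the iterations.

**Theorem 4.4:** There is an absolute constant $C$ with the following property. Let $K\ge1$ and $Q\ge2$. Every problem in $P(G,M,\mu)$ has an exact $K$-sequence that reaches $\gamma(x^k)-\gamma^*\le\delta$ within

$$C\Big(\kappa\log Q+\min\big\{(\kappa Q)^{1/3},\ (\kappa^2Q/\tau^2)^{1/4}\big\}\Big)$$

iterations.

Proof: Consider $L+1$ consecutive iterations of one run. The decreases $D_1,\dots,D_L$ of the first $L$ have sum at most $E$. By Jensen's inequality,

$$\sum D_k^{-2}\ge L^3/E^2,\qquad \sum D_k^{-1}\ge L^2/E .$$

Add the inequalities of Lemma 4.3 over these $L$ iterations. The left sides telescope to at most one. Since $c/(4E)=\kappa$, we obtain

$$L\le\Big(\frac{2G^2}{\kappa^2\mu c}\Big)^{1/3}\ \text{ if } K=1,\qquad L\le\Big(\frac{4G^2}{\kappa^2\tau^2\mu c}\Big)^{1/4}\ \text{ if } K>1. \tag{4.5}$$

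Among the runs with a given value of $c$, all but the last reduce $\gamma$ by more than $E$. By Lemma 4.1 there are at most $68\kappa+1$ such runs.

As long as the error exceeds $\delta$, Lemma 4.1 also shows that $c=2^{-i}G^2/\mu$ with $2^i<17Q$. There are $O(\log Q)$ such values of $i$, and the bounds (4.5) grow geometrically in $i$. The total number of iterations is therefore

$$O\big(\kappa\log Q+(\kappa Q)^{1/3}\big)\ \text{ if } K=1,\qquad O\big(\kappa\log Q+(\kappa^2Q/\tau^2)^{1/4}\big)\ \text{ if } K>1 .$$

A 1-sequence is also a $K$-sequence, so we may use whichever construction has the smaller bound. ■

Theorems 3.4 and 4.4 together determine the order.

**Corollary 4.5:** Fix $G$, $M$, $\mu$ and $K$. Let $T_K(\delta)$ be the least $k$ such that every problem in $P(G,M,\mu)$, with any numbers of functions and variables, has an exact $K$-sequence with $\gamma(x^k)-\gamma^*\le\delta$. As $\delta\to0$,

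$$T_K(\delta)=\Theta(\delta^{-1/3})\ \text{ if } K=1,\qquad T_K(\delta)=\Theta(\delta^{-1/4})\ \text{ if } K>1 .\qquad ■$$

## 5. Conclusions

On the class $P(G,M,\mu)$, the two devices of Han's method have very different effects. With the best tolerances and exact line searches, the Euclidean metric leaves a worst-case error of order $k^{-3}$ after $k$ iterations. Any fixed amount of freedom in the metric improves this to $k^{-4}$, and no fixed amount does better. The function values in (2.1) give the geometric rate (2.5) with no change of metric at all. By Theorem 3.4, a method based on (2.2), under either stepsize rule, could match the resulting $O(\log Q)$ count for fixed $\kappa$ only with condition numbers of order at least $Q/\log^4Q$.

Three questions are not settled here. We have not shown that the dependence on $\kappa$ in Theorem 4.4 is sharp. For $K=1$ the dimension of our examples grows with $1/\delta$, so in a fixed dimension $n\ge2$ the results place the worst case only between $\delta^{-1/4}$ and $\delta^{-1/3}$. Finally, the lower bounds do not exclude eventual linear convergence on a single problem, at a rate that depends on that problem.

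## References

[1] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle", Advances in Neural Information Processing Systems 33 (2020).

[2] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss", Proceedings of the 34th Conference on Learning Theory (2021).

[3] V.F. Dem'yanov and V.N. Malozemov, Introduction to minimax (John Wiley & Sons, New York, 1974).

[4] D. Drusvyatskiy and A.S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods", Mathematics of Operations Research 43 (2018) pp. 919-948.

[5] S.P. Han, "Variable metric methods for minimizing a class of nondifferentiable functions", Technical Report TR77-322, Department of Computer Science, Cornell University (1977); Mathematical Programming 20 (1981) pp. 1-13. The numbering cited is that of the report.

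[6] O. Pironneau and E. Polak, "Rate of convergence of a class of methods of feasible directions", SIAM J. Numerical Analysis 10 (1973) pp. 161-174.

[7] E.J. Wiest and E. Polak, "On the linear convergence of the Pshenichnyi method of linearizations", Memorandum UCB/ERL M89/55, University of California, Berkeley (1989).

[8] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions", Mathematical Programming Study 3 (1975) pp. 145-173.
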